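\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs,tabularx}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Lcone}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\size}{\operatorname{size}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{A Short Proof of Exact Duality\\
Within Second-Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ordinary dual of a second-order cone program need not be exact when
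Slater's condition fails.  Hu recently proved that every such program has an
exact dual of polynomial size that is again a second-order cone program,
settling a question of P\'olik and Terlaky.  We give a short proof of this
theorem.  It rests on two one-line computations with the Jordan product and
three textbook facts about closed cones.  It does not use tangent spaces,
niceness, the facial-reduction theorem, or Slater's theorem.  The proof
applies both to Hu's program and to a smaller one, which has one stage per
Lorentz block and whose stages have quadratic rather than cubic size in the
block dimensions.  Exact infeasibility certificates in the same cone class
follow by homogenization.
\end{abstract}

\section{Introduction}

A dual program is most useful when it certifies the optimal value of the
primal.  In linear programming the ordinary dual always does so, because
finitely generated cones are closed.  In second-order cone programming (SOCP)
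it may not, because the sum of a Lorentz cone and a subspace need not be
closed.

Ramana repaired the analogous defect of semidefinite programming with an
extended dual that is itself a semidefinite program \cite{Ramana1997}.
P\'olik and Terlaky asked whether SOCP can likewise be repaired with Lorentz
cones alone \cite{PolikTerlaky2007}, and Hu showed that it can \cite{Hu2026}.
Hu's proof encodes a facial-reduction sequence that ends at the minimal face.
The proof given here stays close to the linear case.  We enlarge the subspace
until the sum is closed, and each enlargement turns at least one more Lorentz
block into a half-line.

\subsection{Problem setting}

Let \(K=K_1\times\cdots\times K_\nu\subseteq\R^n\), where the block \(K_i\)
is either \(\R_+\), with \(n_i=1\), or a Lorentz cone of dimension
\(n_i\geq2\).  Let \(r\) be the number of Lorentz blocks, so that the Jordan
rank of \(K\) is \(T=\nu+r\).  For arbitrary real data
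\(A\in\R^{m\times n}\), \(b\in\R^m\), and \(c\in\R^n\), consider
\begin{equation}
 (P)\qquad p^*=\inf\{\ip cx:Ax=b,\ x\in K\}.
 \label{eq:primal}
\end{equation}
A maximization problem is an \emph{exact dual} of \((P)\) if all its feasible
values are at most \(p^*\), and one of them equals \(p^*\) whenever \(p^*\)
is finite.  It is in \emph{SOCP form} if its objective is linear and its
constraints are affine equations and Lorentz-cone memberships.  Nonnegative
and free scalars are allowed, since \(t\geq0\) means that \((t,0)\) lies in
the planar Lorentz cone and every real number is a difference of nonnegative
ones.

As in \cite{Hu2026}, the \emph{size} of a formulation counts its scalar
variables, scalar equations, and coefficient occurrences, and
\(\size(A,b,c)\) counts the occurrences of input coefficients in
\eqref{eq:primal}.

\subsection{Main results and implications}

Hu's theorem \cite[Theorem~3.5]{Hu2026} gives an explicit exact dual in SOCP
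form, with coefficients taken from the data and from \(0,\pm1\), of size
\begin{equation}
 O\Bigl(T\sum_{i=1}^\nu n_i^3+T\size(A,b,c)\Bigr).
 \label{eq:hu-size}
\end{equation}
Theorem~\ref{thm:main} proves this with \(n_i^2\) in place of \(n_i^3\) and
with \(r+1\leq T\) in place of \(T\).  Corollary~\ref{cor:hu} shows that the
same proof covers Hu's own program, and Corollary~\ref{cor:infeasibility}
gives the infeasibility certificate.

Write \(\circ\) for the Jordan product.  If \(u\in K\) is orthogonal to the
feasible set, then so is the subspace \(u\circ\R^n\), which may therefore be
added to the dual slack.  The proof exploits this in three steps.
\begin{enumerate}[leftmargin=2.2em]
\item Modulo \(u\circ\R^n\), every block on which \(u\) is nonzero collapses
to a half-line.  Hence either the enlarged cone of slacks is closed, or it
yields a new \(u\) with more nonzero Lorentz blocks
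(Subsection~\ref{sec:closedness}).
\item The bilinear expression \(u\circ a\) can be linearized by Lorentz-cone
constraints (Subsection~\ref{sec:lift}).
\item After \(r\) rounds the cone is closed, and one separation argument
gives exactness (Subsections~\ref{sec:dual-cone} and~\ref{sec:dual}).
\end{enumerate}

\subsection{Relation to prior work}

The theorem is due to Hu, whose proof is the only earlier one we know.  We
keep Hu's idea of applying fixed linear maps to conic pieces of a vector
\(u\).  The staged layout of the dual goes back to Ramana \cite{Ramana1997},
and the two properties in Lemma~\ref{lem:lift} are versions of Pataki's
conditions for an extended dual \cite[Corollary~3]{Pataki2013}.

The idea of making Lorentz blocks polyhedral one at a time, until a
closedness criterion applies, appears in the work of Louren\c{c}o, Muramatsu,
and Tsuchiya on weak infeasibility \cite[Section~3]{LMT2016}; see also
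\cite{LMT2018}.  Lemma~\ref{lem:closedness} is a form of their argument,
shortened by the Jordan product.  For semidefinite programming, simplified
derivations of Ramana's dual are given in
\cite{LourencoPataki2022,Pataki2025}.  No result from these papers is assumed
below.

\subsection{Organization}

Section~\ref{sec:preliminaries} collects the facts about cones that we need.
Section~\ref{sec:main} contains the proof, followed by the infeasibility
certificate and an example.  Section~\ref{sec:related} treats Hu's
formulation and compares the two arguments.

\section{Conic preliminaries}
\label{sec:preliminaries}

\subsection{Scalar and Lorentz cones}

Write \(x\in\R^d\) as \((x_0,\bar x)\in\R\times\R^{d-1}\), and let
\(e_0,\ldots,e_{d-1}\) be the coordinate vectors.  The cone
\[
 \Lcone_d=\{x\in\R^d:x_0\geq\|\bar x\|_2\}
\]
is closed and self-dual, and each of its nonzero elements has \(x_0>0\).  We
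allow \(d=1\), where \(\Lcone_1=\R_+\).  The \emph{Jordan product} on
\(\R^d\) is the bilinear map
\[
 u\circ x=\bigl(\ip ux,\ u_0\bar x+x_0\bar u\bigr)
 =\begin{pmatrix}u_0&\bar u^T\\ \bar u&u_0I\end{pmatrix}x.
\]
It satisfies \(u\circ e_0=u\), and the symmetry of the matrix gives
\(\ip{u\circ a}{x}=\ip{a}{u\circ x}\).  Part~(a) of the next lemma is the
usual complementarity condition of SOCP \cite{AlizadehGoldfarb2003}.

\begin{lemma}[Complementarity and collapse]
\label{lem:block}
Let \(u,x\in\Lcone_d\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item If \(\ip ux=0\), then \(u\circ x=0\).
\item If \(u\neq0\), then \(x\in\R_+e_0+u\circ\R^d\).
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from
\[
 \|u_0\bar x+x_0\bar u\|_2^2
 \leq2u_0^2x_0^2+2u_0x_0\ip{\bar u}{\bar x}=2u_0x_0\ip ux.
\]
Part (b) follows from \(\ip{\bar u}{\bar x}\leq u_0x_0\) and
\[
 x=\bigl(x_0-\ip{\bar u}{\bar x}/u_0\bigr)e_0+u\circ(0,\bar x/u_0).
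 \qedhere
\]
\end{proof}

For \(x\in\R^n\), let \(x^i\in\R^{n_i}\) denote its \(i\)th block.  We extend
\(\circ\) to \(\R^n\) block by block.  Then
\(u\circ\R^n=\{u\circ a:a\in\R^n\}\) is a linear subspace containing \(u\).

\subsection{Closed cones}

For \(S\subseteq\R^n\), put
\(S^*=\{y:\ip yx\geq0\text{ for all }x\in S\}\).  We use three standard facts
\cite[Theorem~19.1, Corollary~9.1.3, and Corollary~11.7.1]{Rockafellar1970}.
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3em]
\item A finitely generated convex cone is closed.
\item If \(C\) and \(C'\) are closed convex cones and
\(C\cap(-C')=\{0\}\), then \(C+C'\) is closed.
\item If \(C\) is a closed convex cone, then \(C^{**}=C\).
\end{enumerate}

\section{The exact dual and infeasibility certificates}
\label{sec:main}

Let \(V\subseteq\R^n\) be a linear subspace.  We first describe the cone
\((K\cap V^\perp)^*\) by Lorentz-cone constraints.  The exact dual then
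results from one choice of \(V\).

\subsection{A closedness alternative}
\label{sec:closedness}

\begin{lemma}[Closedness or progress]
\label{lem:closedness}
Let \(u\in K\) and \(W=V+u\circ\R^n\).  If \(K+W\) is not closed, then some
vector in \(K\cap W\) has more nonzero Lorentz blocks than \(u\).
\end{lemma}

\begin{proof}
Let \(N\) be the set of Lorentz blocks on which \(u\) vanishes.  Let \(C\) be
the cone of vectors in \(K\) that vanish outside \(N\), and let
\(E\subseteq K\) be the cone generated by the vectors \(e_0\) of the blocks
outside \(N\).  Each block \(i\notin N\) satisfies
\(K_i\subseteq\R_+e_0+u^i\circ\R^{n_i}\), trivially if it is scalar and by
Lemma~\ref{lem:block}(b) otherwise.  Hence
\[
 K+W=C+(E+W).
\]
The cone \(E+W\) is closed by (C1).  Since \(K+W\) is not closed, (C2) gives
a nonzero \(x\in C\) and some \(y\in E\) with \(x+y\in W\).  The vector
\(u+x+y\) lies in \(K\cap W\).  Its three summands lie in \(K\), so it is
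nonzero on every block where \(u\) or \(x\) is nonzero.  These include at
least one block in \(N\).
\end{proof}

\subsection{An SOCP linearization of the Jordan product}
\label{sec:lift}

In one block, \(u\circ a=\sum_k(a_ku)\circ e_k\), and \(u\pm a_ku\) lies in
the cone if \(u\) does and \(|a_k|\leq1\).  As in lift-and-project methods
\cite{LovaszSchrijver1991}, we replace each product \(a_ku\) by a new
variable.  Let \(G\) be the set of pairs \((u,z)\in\R^n\times\R^n\) for which
there are vectors \(v_{ik}\in\R^{n_i}\) satisfying, in every block \(i\),
\begin{equation}
 u^i\pm v_{ik}\in K_i\quad(0\leq k<n_i),
 \qquad
 z^i=\sum_{k=0}^{n_i-1}v_{ik}\circ e_k.
 \label{eq:lift}
\end{equation}
This system has size \(O(\sum_in_i^2)\), and its coefficients are \(0,\pm1\).

\begin{lemma}[Properties of the linearization]
\label{lem:lift}
The set \(G\) has the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
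\item If \((u,z)\in G\), \(x\in K\), and \(\ip ux=0\), then \(\ip zx=0\).
\item If \(u\in K\) and \(a\in\R^n\), then \((Mu,u\circ a)\in G\) for some
\(M\geq0\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that \eqref{eq:lift} forces \(u\in K\), so \(\ip{u^i}{x^i}=0\)
for every \(i\).  The two numbers \(\ip{u^i\pm v_{ik}}{x^i}\) are nonnegative
and sum to zero, so both vanish.  Lemma~\ref{lem:block}(a) gives
\((u^i\pm v_{ik})\circ x^i=0\), and subtraction gives \(v_{ik}\circ x^i=0\).
Thus \(\ip zx=\sum_{i,k}\ip{e_k}{v_{ik}\circ x^i}=0\).

For (b), take \(M=\|a\|_\infty\) and \(v_{ik}=a^i_ku^i\).
\end{proof}

\subsection{An SOCP representation of the dual cone}
\label{sec:dual-cone}

Define sets \(Z_j\subseteq\R^n\) by
\begin{equation}
 Z_0=\{0\},\qquad
 Z_{j+1}=\{z:(q,z)\in G\text{ for some }q\in V-Z_j\}.
 \label{eq:stages}
\end{equation}

\begin{proposition}[The dual cone]
\label{prop:dual-cone}
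For every integer \(s\geq r\),
\[
 (K\cap V^\perp)^*=K+V+Z_s.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:lift}(a) and induction, every \(x\in K\cap V^\perp\) is
orthogonal to every \(Z_j\).  This gives the inclusion \(\supseteq\).

For the converse, define \(w_j\in K\) and \(W_j=V+w_j\circ\R^n\) recursively,
starting from \(w_0=0\).  If \(K+W_j\) is closed, put \(w_{j+1}=w_j\).
Otherwise let \(w_{j+1}\) be the vector that Lemma~\ref{lem:closedness} gives
for \(u=w_j\).  In both cases \(w_{j+1}\in K\cap W_j\).

The cone \(K+W_s\) is closed.  If it were not, the second case would occur
for all \(j\leq s\), and \(w_{s+1}\) would have more than \(r\) nonzero
Lorentz blocks.  Since \((K+W_s)^*=K\cap W_s^\perp\subseteq K\cap V^\perp\),
fact (C3) gives
\[
 (K\cap V^\perp)^*\subseteq K+W_s=K+V+w_s\circ\R^n.
\]

It remains to show that \(w_j\circ\R^n\subseteq Z_j\) for all \(j\).  This is
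clear for \(j=0\).  If it holds for \(j\), then \(V-Z_j\) contains the
subspace \(W_j\), and hence every multiple of \(w_{j+1}\).
Lemma~\ref{lem:lift}(b) now gives \(w_{j+1}\circ\R^n\subseteq Z_{j+1}\).
\end{proof}

\subsection{The exact dual}
\label{sec:dual}

For an integer \(s\geq0\), put \(z_0=0\) and consider
\begin{equation}
\begin{aligned}
 (D_s)\qquad\sup\quad&b^T\eta\\
 \text{subject to}\quad
 &A^T\lambda_j=q_j+z_{j-1},\quad b^T\lambda_j=0,\quad(q_j,z_j)\in G
   &&(1\leq j\leq s),\\
 &c-A^T\eta-z_s\in K.
\end{aligned}
\label{eq:dual}
\end{equation}
The variables are \(\eta,\lambda_j\in\R^m\) and \(q_j,z_j\in\R^n\), together
with one copy of the auxiliary variables in \eqref{eq:lift} for each \(j\).
Thus \((D_s)\) is in SOCP form, and it is written down directly from the data
and the constants \(0,\pm1\).  For a linear program, \(r=0\) and \((D_r)\) is
the ordinary dual.

\begin{theorem}[Exact duality within SOCP]
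\label{thm:main}
Let \(s\geq r\).  Every feasible point of \((D_s)\) satisfies
\(b^T\eta\leq p^*\).  If \((P)\) is feasible and \(p^*>-\infty\), then some
feasible point satisfies \(b^T\eta=p^*\).  The size of \((D_r)\) is
\[
 O\Bigl((r+1)\Bigl(\sum_{i=1}^\nu n_i^2+\size(A,b,c)\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Take \(V=\{A^T\lambda:b^T\lambda=0\}\), so that
\(V^\perp=\{x:Ax\in\R b\}\).  By \eqref{eq:stages}, a vector \(\eta\) extends
to a feasible point of \((D_s)\) exactly when
\begin{equation}
 c-A^T\eta\in K+Z_s.
 \label{eq:feasible}
\end{equation}
If \eqref{eq:feasible} holds and \(x\) is feasible for \((P)\), then
\(x\in K\cap V^\perp\), and Proposition~\ref{prop:dual-cone} gives
\(\ip cx-b^T\eta=\ip{c-A^T\eta}{x}\geq0\).

Now let \(p^*\) be finite, and choose \(\hat\eta\) with \(b^T\hat\eta=p^*\).
This is possible even when \(b=0\), for then the feasible set is a cone and
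\(p^*=0\).  Let \(x\in K\cap V^\perp\), write \(Ax=\tau b\), and fix
\(t>|\tau|\).  For every feasible \(x'\), the point \((x+tx')/(\tau+t)\) is
feasible, so
\[
 \ip cx+t\ip c{x'}\geq(\tau+t)p^*.
\]
Taking the infimum over \(x'\) gives
\(\ip cx\geq\tau p^*=\ip{A^T\hat\eta}{x}\).  Therefore
\(c-A^T\hat\eta\in(K\cap V^\perp)^*\).  By Proposition~\ref{prop:dual-cone},
there is \(\lambda\) with \(b^T\lambda=0\) such that
\(\eta=\hat\eta+\lambda\) satisfies \eqref{eq:feasible}.  Its value is
\(p^*\).

Finally, \((D_r)\) consists of \(r\) copies of \eqref{eq:lift} and \(r+1\)
further groups of constraints, each of size \(O(n+\size(A,b,c))\).
\end{proof}

\subsection{Infeasibility certificates}
\label{sec:infeasibility}

Adding slacks and splitting free variables brings any affine SOCP feasibility
system to the form \(Ax=b\), \(x\in K\), with linear growth in size.  Using
the standard homogenization, as in \cite{LiuPataki2018,Hu2026}, we associate
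with it the program
\begin{equation}
 \inf\{-\tau:Ax-\tau b=0,\ (\tau;x)\in\R_+\times K\}.
 \label{eq:homogenized}
\end{equation}

\begin{corollary}[Infeasibility certificates]
\label{cor:infeasibility}
The system \(Ax=b\), \(x\in K\) is infeasible if and only if the
polynomial-size SOCP \((D_r)\) formed for \eqref{eq:homogenized} is feasible.
\end{corollary}

\begin{proof}
Program \eqref{eq:homogenized} is feasible.  Its value is \(0\) if the system
is infeasible and \(-\infty\) otherwise.  Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{example}[A weakly infeasible system]
Take \(x\in\Lcone_3\) with \(x_0-x_1=0\) and \(x_2=1\), as in
\cite[Example~3.8]{Hu2026}.  In \eqref{eq:homogenized}, the objective vector
is \((-1;0,0,0)\) and the constraint rows are \((0;1,-1,0)\) and
\((-1;0,0,1)\).  Here \(r=1\), and a certificate is
\[
 \lambda_1=(1,0),\qquad q_1=(0;1,-1,0),\qquad
 z_1=(0;0,0,-1),\qquad\eta=(0,1).
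\]
To see that \((q_1,z_1)\in G\), take \(v_{ik}=(-1,1,0)\) for the Lorentz
block and \(k=2\), and set the other auxiliary vectors to zero.  The vector
in the last constraint of \eqref{eq:dual} is zero.
\end{example}

\section{Relation to the earlier exact dual}
\label{sec:related}

Hu's program uses a larger lift.  In a block of dimension \(n_i\), let
\(J=\operatorname{diag}(1,-1,\ldots,-1)\) and \(S_{kl}=e_ke_l^T-e_le_k^T\).
Let \(\mathcal R_i\) consist of the identity and the maps \(S_{kl}J\) with
\(0\leq k<l<n_i\).  Define \(G_{\mathrm H}\) as the set of pairs \((u,z)\)
such that, in every block,
\[
 u^i=h_i+\sum_{R\in\mathcal R_i}(v_{iR}^++v_{iR}^-),\qquad
 z^i=\sum_{R\in\mathcal R_i}R(v_{iR}^+-v_{iR}^-)
\]
for some \(h_i,v_{iR}^\pm\in K_i\).  Up to the names of the variables, the
program \((D_{\mathrm{SOCP}})\) of \cite{Hu2026} is \((D_T)\) with
\(G_{\mathrm H}\) in place of \(G\).

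\begin{corollary}[Hu's formulation]
\label{cor:hu}
The program \((D_{\mathrm{SOCP}})\) is an exact dual of \((P)\), and its size
is bounded by \eqref{eq:hu-size}.
\end{corollary}

\begin{proof}
The proof of exactness uses \(G\) only through Lemma~\ref{lem:lift}, and
\(T\geq r\).  It therefore suffices to check that lemma for
\(G_{\mathrm H}\).

In (a), self-duality makes each \(v=v_{iR}^\pm\) orthogonal to \(x^i\).  If
\(v\neq0\), Lemma~\ref{lem:block}(a) gives \(x^i=(x^i_0/v_0)Jv\), so
\(\ip{S_{kl}Jv}{x^i}=0\) by skew symmetry.  Thus every term of \(z^i\) is
orthogonal to \(x^i\).

In (b), we have \(u^i\circ e_0=u^i\) and \(u^i\circ e_k=-S_{0k}Ju^i\) for
\(k\geq1\).  Hence \(u^i\circ a^i=\sum_R\alpha_{iR}Ru^i\) with
\(\sum_R|\alpha_{iR}|=\|a^i\|_1\).  Take \(M=\|a\|_1\),
\(v_{iR}^\pm=\max\{\pm\alpha_{iR},0\}u^i\), and \(h_i=(M-\|a^i\|_1)u^i\).

For the size, each of the \(T\) copies of \(G_{\mathrm H}\) has \(O(n_i^2)\)
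vectors of length \(n_i\) in block \(i\), each map in \(\mathcal R_i\) has at
most \(n_i\) nonzero entries, and the data occur at most \(T+1\) times.
\end{proof}

Table~\ref{tab:comparison} lists the steps of Hu's proof and what takes their
place.  Most of the saving comes from two changes.  First, we stop when a
cone is closed and never identify the minimal face.  It then matters only
whether a block of \(u\) is zero, and the distinction between boundary and
interior points disappears.  Second, the induction in
Proposition~\ref{prop:dual-cone} carries a whole subspace from each stage to
the next, so there are no multipliers to coordinate between stages.

\begin{table}[htbp]
\centering
\small
\begin{tabularx}{\textwidth}{@{}YY@{}}
\toprule
Step in \cite{Hu2026} & Present proof\\
\midrule
Generators of the tangent space at zero, boundary, and interior points
 & The two computations in Lemma~\ref{lem:block}\\
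\addlinespace
Facial-reduction theorem and its rank bound (cited)
 & Lemma~\ref{lem:closedness} and a count of nonzero blocks\\
\addlinespace
Niceness of \(K\) (cited) & Not needed\\
\addlinespace
Decomposition of reducing directions, cumulative identities, and backward
rescaling
 & Last paragraph of the proof of Proposition~\ref{prop:dual-cone}\\
\addlinespace
Slater's theorem on the minimal face (cited)
 & Fact (C3) and one inequality in the proof of Theorem~\ref{thm:main}\\
\bottomrule
\end{tabularx}
\caption{The ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

The vectors \(w_j\) can still be read as a partial facial reduction in the
sense of \cite{LMT2016,LMT2018}, although the proof needs no facts about
faces.  In those papers the successive cones depend on directions found along
the way.  Writing the enlarged cones as \(K+w_j\circ\R^n\) makes this
dependence bilinear, which is why the fixed system \eqref{eq:lift} can
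express it.

\section{Conclusion}

Exact duality within SOCP follows from two properties of the Jordan product.
Orthogonal vectors of a Lorentz cone have product zero, and the cone is
generated by a single vector modulo the products with any one of its nonzero
elements.  The first property makes the dual bounds valid.  The second
restores closedness after at most one stage per Lorentz block.  As with Hu's
theorem, the conclusion is about the size of a formulation over exact real
data, and we claim nothing about conditioning, running time, or the bit
length of solutions.

\end{document}
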